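# Non-stationary Bandit Convex Optimization: Exact Rates for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of non-stationary bandit convex optimization with smooth, strongly convex losses on the Euclidean ball. Against comparators of path-length $P$ it is $d\sqrt T+d^{4/5}P^{2/5}T^{3/5}$, which closes a polynomial gap left by Liu, Baudry, Zimmert, Rebeschini and Akhavan (2025). Against comparators with $S\ge2$ constant pieces it is $\sqrt{d(d+\log\log(T/S))ST}$, so the known lower bound $d\sqrt{ST}$ cannot be attained in fixed dimension. For losses of total variation $\Delta$ it is $d\sqrt T+d^{2/3}\Delta^{1/3}T^{2/3}$. Each rate is capped at $T$. The upper bounds come from two restarted gradient methods that query only feasible points. They hold on every domain with a rounded boundary, wherever the minimizers lie. They also hold on any convex body that contains the minimizers, when these are the comparators.

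## 1 Introduction

When a price or a controller is tuned online, each setting returns one noisy measurement, and the best setting moves over time. Bandit Convex Optimization (BCO) models this situation. Losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t$ the learner plays $z_t$ in a convex body $\Theta$ and sees $y_t=f_t(z_t)+\xi_t$. Its regret against $u_1,\dots,u_T\in\Theta$ is
$$R(T,u_{1:T})=\sum_{t=1}^T\mathbb E[f_t(z_t)-f_t(u_t)].$$

Following Liu et al. [1], we measure non-stationarity by
$$S(u_{1:T})=1+\sum_{t\ge2}\mathbf 1(u_t\ne u_{t-1}),\qquad P(u_{1:T})=\sum_{t\ge2}\|u_t-u_{t-1}\|,\qquad \Delta(f_{1:T})=\sum_{t\ge2}\max_\Theta|f_t-f_{t-1}|.$$
The *switching regret* $R^{\rm swi}(T,S)$ and the *path-length regret* $R^{\rm path}(T,P)$ maximize $R(T,u_{1:T})$ subject to $S(u_{1:T})\le S$ and to $P(u_{1:T})\le P$, respectively. The *dynamic regret* $R^{\rm dyn}(T,\Delta)$ is the worst regret against $x_t^*=\arg\min_\Theta f_t$ when $\Delta(f_{1:T})\le\Delta$. For $R^{\rm dyn}(T,\Delta,S)$ one also requires $S(x^*_{1:T})\le S$. The *adaptive regret* is the following maximum over intervals $I\subseteq[T]$:
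$$R^{\rm ada}(\mathsf B,T)=\max_{|I|\le\mathsf B}\ \max_{u\in\Theta}\ \sum_{t\in I}\mathbb E[f_t(z_t)-f_t(u)].$$

**Notation.** The unit Euclidean ball is $\mathbb B^d$, and $\Pi_K$ is the Euclidean projection onto $K$. The letters $c,C$ denote positive universal constants. We write $a_+=a\vee0$ and $\mathrm{LL}(x)=\log\log(16x)$, so that $\mathrm{LL}(x)\ge1$ for $x\ge1$.

**Assumptions.** Each $f_t$ is $\alpha$-strongly convex and $\beta$-smooth, with $|f_t|\le1$ on $\Theta$. Given the past and the learner's current randomization, $\xi_t$ has mean zero and variance at most $\sigma^2$. One of the following conditions holds.

- **(R) Rounded domain.** $\Theta=\Theta_0+r\mathbb B^d$ for some $r>0$ and some compact convex set $\Theta_0$, possibly a point. Put $\bar\beta=\beta\vee r^{-2}$.
- **(M) Feasible minimizers.** $\Theta$ has diameter at most $D$, contains a ball of radius $r$, and contains the unconstrained minimizer of each $f_t$. Put $\bar\beta=(\beta D^2\vee1)/r^2$.

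In both cases let $\kappa=(1+\sigma^2)\bar\beta/\alpha\ge1$.

### 1.1 Main contributions

For strongly convex losses, the main theorem of [1] bounds the adaptive regret of the TEWA-SE algorithm by $\widetilde O(d\sqrt{\mathsf B}+d^2)$. Its consequences for $S$ and $\Delta$ match the lower bounds of [1] up to polylogarithmic factors. For $P$ the two bounds differ polynomially. We find the exact order of all four regrets.

**Table 1.** Rates on $\mathbb B^d$ for constant $\kappa$. The last column is the minimax regret up to constants, once capped at $\mathsf B$ (first row) or $T$ (other rows). The upper bounds of [1] are shown without polylogarithmic factors and lower-order terms.

| | Upper bound in [1] | Lower bound in [1] | This paper |
|---|---|---|---|
| $R^{\rm ada}$ | $d\sqrt{\mathsf B}$ | $d\sqrt{\mathsf B}$ | $\sqrt{d(d+\mathrm{LL}(\mathsf B))\mathsf B}$ |
| $R^{\rm swi}$, $S\ge2$ | $d\sqrt{ST}$ | $d\sqrt{ST}$ | $\sqrt{d(d+\mathrm{LL}(T/S))ST}$ |
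| $R^{\rm dyn}$ | $d^{2/3}\Delta^{1/3}T^{2/3}$ | $d^{2/3}\Delta^{1/3}T^{2/3}$ | $d\sqrt T+d^{2/3}\Delta^{1/3}T^{2/3}$ |
| $R^{\rm path}$ | $d^{2/3}P^{1/3}T^{2/3}$ | $d^{4/5}P^{2/5}T^{3/5}$ | $d\sqrt T+d^{4/5}P^{2/5}T^{3/5}$ |

The first two rows use online gradient descent (OGD) with change detectors that explore more as evidence accumulates (Theorem 1). A new lower bound shows that the remaining iterated logarithm is necessary (Theorem 2). The last two rows use one OGD iterate whose step size is reset after a large drift (Theorem 3). Both methods rely on a gradient estimate that is as accurate at a rounded boundary as in the interior (Proposition 1). Under (R), this removes the assumption of [1] on the location of the minimizers.

As in Corollary 1 of [1], tuning uses $S$, $\Delta$ or $P$. Unlike TEWA-SE, our algorithms also need $\alpha$ and $\beta$. We do not treat general convex losses, or arbitrary comparators on domains with corners.

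### 1.2 Related work

*Bandit Convex Optimization.* The spherical gradient estimate is due to Flaxman et al. [2]. For smooth, strongly convex losses the static regret is $\Omega(d\sqrt T)$ [3]. Akhavan et al. [4] study decreasing perturbation radii, with queries allowed outside the domain. Hazan and Levy [5] and Ito [6] handle the boundary, with logarithmic factors in the regret. Non-stationary BCO was studied for $\Delta$ by Besbes et al. [7] and for $P$ by Zhao et al. [8]. The closest work is [1], whose conclusion suggests restart criteria as a tool for tracking.

*Online Convex Optimization.* With exact gradients, Baby and Wang [9] obtain path-length regret $\widetilde O(T^{1/3}P^{2/3})$, and Wang et al. [10] remove its dependence on $d$. If queries may leave $\Theta$, inserting spherical estimates into [10] already suggests the exponents in our last row, up to logarithms. Our argument is different, keeps the queries feasible and loses no logarithm. Data-driven restarts were used to forecast sequences of bounded variation in [11]. We borrow a gradient correction, and the separation of direction from magnitude, from Cutkosky and Orabona [12] and Cutkosky [13].

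*Restarts and change detection.* Paying for a restart with negative regret appears in Bubeck et al. [14] and, for switching multi-armed bandits, in Zhang [15]. Our detectors are CUSUM statistics [16]. Staking a function of a running sum follows Kapralov and Panigrahy [17], and letting a CUSUM statistic control the sampling effort appears in [18]. Gafni et al. [19] show that tracking a piecewise constant mean at a fixed noise level costs $\Omega(S\log(T/S))$, which motivates varying the perturbation radius. Iterated logarithms are known in offline change-point estimation [20], where the design is not adaptive.

### 1.3 Gradient estimates near the boundary

The change of variable $x\mapsto\sqrt\alpha\,x/2$ preserves $\kappa$ and multiplies path-lengths by $\sqrt\alpha/2$. **Proposition 1, the algorithms and the upper-bound proofs use these units, in which $\alpha=4$.** Strong convexity at a midpoint and $|f_t|\le1$ then give $\operatorname{diam}\Theta\le2$. Set
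$$V=1152\,\kappa d,\qquad e_t(u)=\begin{cases}0&\text{under (R)},\\ f_t(u)-f_t(x_t^*)&\text{under (M)}.\end{cases}$$
Let $\mathbb E_t$ denote expectation given everything before round $t$.

**Proposition 1.** *For $x\in\Theta$ and $\lambda>0$ there is a procedure $\mathrm{Query}(x,\lambda)$ that plays one point $z_t\in\Theta$ and returns a vector $\hat g$ such that, for all $u\in\Theta$ and $v\in\mathbb R^d$,*
$$\mathbb E_tf_t(z_t)-f_t(u)\le\langle\mathbb E_t\hat g,x-u\rangle-\|x-u\|^2+\lambda+e_t(u),\tag{1}$$
$$\mathbb E_t\langle\hat g,v\rangle^2\le\frac V{4\lambda}\|v\|^2.\tag{2}$$

The proof is in Appendix B. Suppose that we want perturbations of size $h$ at distance $\rho<h$ from the boundary. In the normal direction we step outward by $\rho$ or, rarely, inward by $h^2/\rho$, which gives variance $h^2$. The long step biases the gradient by $O(\beta h^2/\rho)$. We give this bias a known sign, so that it hurts only against comparators lying further out. These are at most $\rho$ further out, so the cost is $O(\beta h^2)$.

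**Remark.** Shrinking the domain by $h$, as TEWA-SE does, is not enough against arbitrary comparators, even under (M). On $\mathbb B^2$ consider
$$f^\pm(x)=\tfrac1{25}\big[(x_1\pm2x_2-2)^2+(x_2\mp1)^2\big].$$
The minimizers $(0,\pm1)$ are feasible, but the average of the two losses is $\frac1{25}[(x_1-2)^2+5x_2^2+1]$. Draw the signs independently and uniformly. By Jensen's inequality, queries centered in $(1-h)\mathbb B^2$ lose at least $2h/25$ per round to the point $(1,0)$. For $h\asymp\mathsf B^{-1/4}$ the total is $\Omega(\mathsf B^{3/4})$. The strongly convex bound of [1, Theorem 1] therefore needs the stronger condition used in its proof, that the sum of the losses over each interval has a feasible unconstrained minimizer.

## 2 The OGD-BD algorithm

Both of our algorithms work in *epochs* of at most $N$ rounds. The *age* $k$ of a round is its position in its epoch. Define
$$\lambda_k=\sqrt{dV/k},\qquad H=\sqrt{dVN}.$$
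For $k\le N$ these satisfy
$$dV/\lambda_k=k\lambda_k\le H,\qquad V/\lambda_N=H/d,\qquad \sum_{i\le N}\lambda_i\le2H.\tag{3}$$
With step size $4/k$ and exploration level $\lambda_k$, OGD has regret $O(H)$ from the start of an epoch. The difficulty is an interval that begins in the middle of one.

**Detectors and stakes.** OGD with Betting Detectors (OGD-BD) uses $J=\lceil\log_2(4N)\rceil$ scales $\delta_j=2^{-j-7}$, $j\in[J]$. Detector $j$ learns a displacement $v_j\in\delta_j\mathbb B^d$. It keeps a statistic $Z_j$ of the gain that this displacement would have produced. With $Z^*=(H/d)\log J$, its *stake* is
$$\phi_j(Z)=\min\Big\{\delta_j^2,\ \lambda_N\frac{e^{dZ/H}-1}{J-e^{dZ/H}}\Big\}\qquad(0\le Z<Z^*),$$
extended by $0$ for $Z<0$ and by $\delta_j^2$ for $Z\ge Z^*$. Let $\Phi_j(Z)=\delta_j^{-2}\int_0^Z\phi_j$. We call $W=\sum_j\Phi_j(Z_j)$ the *wealth*.

A stake moves the query toward $v_j$ and also buys more exploration. More exploration reduces the noise, which allows the stake to grow faster. It therefore saturates by $Z^*$ at every scale. The algorithm restarts once the wealth covers the cost of an epoch.

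> **Algorithm 1: OGD-BD.** Input: $N$. Start from any $x\in\Theta$, with $k=1$, $v_j=0$ and $Z_j=0$. In each round:
> 1. Set $\ell_j=\phi_j(Z_j)$, $\ b=\sum_j\ell_jv_j/\delta_j^2$ and $\lambda=\lambda_k+\sum_j\ell_j$.
> 2. Set $\hat x=\Pi_\Theta(x+b)$ and $\hat g=\mathrm{Query}(\hat x,\lambda)$.
> 3. Let $n$ be the unit vector along $x+b-\hat x$, or $0$ if that vector vanishes. Set $g=\hat g+(-\langle\hat g,n\rangle)_+\,n$.
> 4. For each $j$, set $s_j=-\langle g,v_j\rangle$ and $X_j=\min\{s_j,V/(8\lambda)\}-32\delta_j^2$. Update $Z_j\leftarrow(Z_j+X_j)_+$ and $v_j\leftarrow\Pi_{\delta_j\mathbb B^d}(v_j-\delta_j^2g/H)$.
> 5. Update $x\leftarrow\Pi_\Theta(x-4g/k)$.
> 6. If $W\ge38H$ or $k=N$, end the epoch by setting $k\leftarrow1$ and all $Z_j\leftarrow0$. Otherwise set $k\leftarrow k+1$.

A round takes $O(dJ)$ operations and a constant number of projections onto $\Theta$ or its inner parallel body.

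**Theorem 1.** *Let $\mathsf B\in[T]$ and $N=\lceil\mathsf B/(1+\mathrm{LL}(\mathsf B)/d)\rceil$. Under (R), for every interval $I\subseteq[T]$ and every $u\in\Theta$, Algorithm 1 satisfies*
$$\sum_{t\in I}\mathbb E[f_t(z_t)-f_t(u)]\le C\sqrt{\kappa d\,(d+\mathrm{LL}(\mathsf B))}\,\Big(\sqrt{\mathsf B}+\frac{|I|}{\sqrt{\mathsf B}}\Big).$$
*In particular $R^{\rm ada}(\mathsf B,T)\le C\sqrt{\kappa d(d+\mathrm{LL}(\mathsf B))\mathsf B}$. Under (M), the displayed bound holds whenever $x_t^*=u$ for all $t\in I$.*

The proof is in Appendix C. Summing over the constant pieces of a comparator gives the next result.

**Corollary 1.** *Let $S\in[T]$ and $\mathsf B=\lceil T/S\rceil$. Under (R), Algorithm 1 satisfies*
$$R^{\rm swi}(T,S)\le C\sqrt{\kappa d\,(d+\mathrm{LL}(T/S))\,ST}.$$
*Under (R) or (M), the same bound holds for $R^{\rm dyn}(T,\Delta,S)$, for every $\Delta$.*

### 2.1 Lower bounds

Take $\Theta=\mathbb B^d$ and independent standard Gaussian noise. Let $\mathcal F$ consist of the $\frac12$-strongly convex, $\frac32$-smooth functions that are bounded by $1$ in absolute value on $\Theta$ and have their minimizer in $\frac12\mathbb B^d$. Both (R) and (M) hold, with $\kappa$ a universal constant.

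**Theorem 2.** *Let $d,T\ge1$, $\mathsf B\in[T]$ and $\Delta,P\ge0$. For every algorithm, the worst case over losses in $\mathcal F$ satisfies*
$$\begin{aligned}
R^{\rm ada}(\mathsf B,T)&\ge c\min\big\{\mathsf B,\ \sqrt{d(d+\mathrm{LL}(\mathsf B))\mathsf B}\big\},\\
R^{\rm swi}(T,S)&\ge c\min\big\{T,\ \sqrt{d(d+\mathrm{LL}(T/S))ST}\big\}\qquad(2\le S\le T),\\
R^{\rm dyn}(T,\Delta)&\ge c\min\big\{T,\ d\sqrt T+d^{2/3}\Delta^{1/3}T^{2/3}\big\},\\
R^{\rm path}(T,P)&\ge c\min\big\{T,\ d\sqrt T+d^{4/5}P^{2/5}T^{3/5}\big\}.
\end{aligned}$$
*In each case the comparators can be taken to be the minimizers.*

The iterated logarithms are the new part. The other terms are those of [1], and Appendix D includes a short proof of them for all parameter values.

The new instance hides one change at one of about $\log\mathsf B$ scales. A maximal inequality shows that a learner with small stationary regret has, at most times, explored little in every window ending at that time. A second-moment bound then shows that it cannot distinguish the mixture over scales from no change.

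## 3 Drift-triggered restarts

For $P$ and $\Delta$ no detectors are needed. The step size $4/k$ uses only part of the curvature of the losses. If the iterates drift far during an epoch, the unused part yields enough negative regret to pay for a restart.

> **Algorithm 2: OGD with Drift-triggered Restarts.** Input: $N$. Set $L=\sqrt{128NH}$. Start from any $x\in\Theta$, with $k=1$ and $G=0$. In each round:
> 1. Set $\hat g=\mathrm{Query}(x,\lambda_k)$ and $g=\Pi_{(L/4)\mathbb B^d}(\hat g)$.
> 2. Set $x^+=\Pi_\Theta(x-4g/k)$. Update $G\leftarrow G+k(x-x^+)$, then $x\leftarrow x^+$.
> 3. If $\|G\|\ge L$ or $k=N$, end the epoch by setting $k\leftarrow1$ and $G\leftarrow0$. Otherwise set $k\leftarrow k+1$.

Apart from projections, a round takes $O(d)$ operations.

**Theorem 3.** *Let $N\in[T]$ and $a=\sqrt\kappa\,d$. Under (R) or (M), Algorithm 2 satisfies*
$$R^{\rm dyn}(T,\Delta)\le C\,aT/\sqrt N+4N\Delta .$$
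*For every $u_{1:T}\in\Theta^T$ under (R), and for $u_{1:T}=x^*_{1:T}$ under (M), it satisfies*
$$R(T,u_{1:T})\le C\,aT/\sqrt N+C\sqrt{\alpha a}\,N^{3/4}P(u_{1:T}).$$

**Corollary 2.** *Run Algorithm 2 with $N=\lceil N^*\rceil\wedge T$.*

- ***Dynamic.*** *Under (R) or (M), the choice $N^*=(aT/\Delta)^{2/3}$ gives*
$$R^{\rm dyn}(T,\Delta)\le C\big(d\sqrt{\kappa T}+\kappa^{1/3}d^{2/3}\Delta^{1/3}T^{2/3}\big).$$
- ***Path-length.*** *Under (R), the choice $N^*=(aT^2/(\alpha P^2))^{2/5}$ gives*
$$R^{\rm path}(T,P)\le C\big(d\sqrt{\kappa T}+\kappa^{2/5}\alpha^{1/5}d^{4/5}P^{2/5}T^{3/5}\big).$$
*Under (M), the same bound holds against minimizers of path-length at most $P$.*

Both are proved in Appendix E. The case $P=0$ gives static regret $O(d\sqrt{\kappa T})$ on rounded domains, with no logarithm even when the best point is on the boundary.

## 4 Conclusion

For smooth, strongly convex losses on the ball, Theorems 1–3 determine the four non-stationary regrets in the dimension, the horizon and the non-stationarity budget. A budget on path-length or variation carries no logarithmic cost. A budget on switches carries an iterated logarithm, because the size of a change is unknown. We have not determined the optimal dependence on $\kappa$, or whether these exact rates can be attained without knowing the budgets and the curvature.

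## References

[1] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. NeurIPS 2025. Cited as arXiv:2506.02980, June 2025.

[2] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA 2005.

[3] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT 2013.

[4] A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS 2020.

[5] E. Hazan, K. Levy. Bandit convex optimization: towards tight bounds. NeurIPS 2014.

[6] S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. AISTATS 2020.

[7] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.

[8] P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.

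[9] D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS 2022.

[10] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.

[11] D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS 2019.

[12] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.

[13] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML 2020.

[14] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. JACM, 2021.

[15] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[16] E. S. Page. Continuous inspection schemes. Biometrika, 1954.

[17] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS 2011.

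[18] T. Banerjee, V. Veeravalli. Data-efficient quickest change detection in minimax settings. IEEE Transactions on Information Theory, 2013.

[19] T. Gafni, G. Iyengar, A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406.

[20] C. Gao, F. Han, C.-H. Zhang. On estimation of isotonic piecewise constant signals. Annals of Statistics, 2020.

## A Definitions

A differentiable $f:\mathbb R^d\to\mathbb R$ is *$\alpha$-strongly convex* if $f-\frac\alpha2\|\cdot\|^2$ is convex. It is *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz.

Within one epoch we index iterates by age, so that $x_{k+1}=\Pi_\Theta(x_k-4g_k/k)$. Since projections are nonexpansive, every $w\in\Theta$ satisfies
$$\langle g_k,x_k-w\rangle-\tfrac2k\|g_k\|^2\le D_k(w):=\tfrac k8\big(\|x_k-w\|^2-\|x_{k+1}-w\|^2\big).\tag{4}$$
Summation by parts gives
$$\sum_{k=p}^qD_k(w)=\tfrac{p-1}8\|x_p-w\|^2-\tfrac q8\|x_{q+1}-w\|^2+\tfrac18\sum_{k=p}^q\|x_k-w\|^2.\tag{5}$$
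We also use the inequality $(s-M)_+\le s^2/(4M)$ for $M>0$.

## B Proof of Proposition 1

We drop the index $t$. If $\lambda\ge6$, play $x$ and return $0$. Then (1) holds because $f(x)-f(u)\le2$ and $\|x-u\|^2\le4$.

Now let $\lambda<6$ and $h=\sqrt{\lambda/(6\bar\beta)}$. Under (R), replace $\beta$ by $\bar\beta$ and $r$ by $\bar\beta^{-1/2}\le r$, enlarging $\Theta_0$ so that $\Theta$ is unchanged. Then $\beta r^2=1$. Under either assumption, $h<r$ and $\beta\ge4$. For (2) it suffices to show that every unit vector $v$ satisfies
$$\mathbb E\langle\hat g,v\rangle^2\le12d(1+\sigma^2)/h^2,\tag{6}$$
since the right side equals $V/(4\lambda)$.

**Smoothing.** Let $F$ be a linear subspace. Let $\zeta$ and $\tilde\zeta$ be uniform on its unit sphere and unit ball, both zero if $F=\{0\}$. Put $\hat f(w)=\mathbb Ef(w+h\tilde\zeta)$. By [2, Lemma 1], the vector $\mathbb E[(\dim F/h)f(w+h\zeta)\zeta]$ is the orthogonal projection of $\nabla\hat f(w)$ onto $F$.

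The function $\hat f$ is $4$-strongly convex, with $f\le\hat f\le f+\beta h^2/2$ and $\|\nabla\hat f-\nabla f\|\le\beta h$. If $\mathbb Ez=w$ and $\mathbb E\|z-w\|^2\le h^2$, then $\mathbb Ef(z)\le f(w)+\beta h^2/2$. Hence, for every $u$,
$$\mathbb Ef(z)-f(u)\le\langle\nabla\hat f(w),w-u\rangle-2\|w-u\|^2+\beta h^2.\tag{7}$$

**Case (R), interior.** Let $x_0=\Pi_{\Theta_0}(x)$ and $\rho_0=r-\|x-x_0\|$. If $\rho_0\ge h$, take $F=\mathbb R^d$, play $z=x+h\zeta\in\Theta$, and return $\hat g=(d/h)y\zeta$. Then (7) gives (1), and $\mathbb E\langle\zeta,v\rangle^2=1/d$ gives (6).

**Case (R), boundary.** If $\rho_0<h$, set
$$\nu=\frac{x-x_0}{\|x-x_0\|},\quad\rho=\rho_0\vee\frac{h^2}r,\quad s=\frac{h^2}\rho,\quad w=x_0+(r-\rho)\nu,\quad F=\nu^\perp .$$
Then $\rho\le h\le s\le r$. Choose one of the following moves by a fair coin.

- Play $z=w+h\zeta$ and set $g'=2(d-1)y\zeta/h$.
- Play $z=w+\tau\nu$, where $\tau=\rho$ with probability $s/(\rho+s)$ and $\tau=-s$ otherwise. Set $g'=2y\tau\nu/h^2$.

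Return $\hat g=g'+2\beta s\nu$.

Both moves stay in $x_0+r\mathbb B^d\subseteq\Theta$. Indeed, $(r-\rho)^2+h^2\le r^2-r\rho+h^2\le r^2$ and $|r-\rho-s|\le r$. Since $\mathbb E\tau=0$ and $\mathbb E\tau^2=h^2$, inequality (7) applies. Moreover $\mathbb E\langle g',v\rangle^2\le2d(1+\sigma^2)/h^2$ and $2\beta s\le2/h$, which gives (6).

The components of $\mathbb Eg'$ and $\nabla\hat f(w)$ in $F$ agree. The normal component of $\mathbb Eg'$ is
$$m=\frac{f(w+\rho\nu)-f(w-s\nu)}{\rho+s}.$$
By the mean value theorem, $|m-\langle\nabla\hat f(w),\nu\rangle|\le\beta s+\beta h\le2\beta s$. Thus $\mathbb E\hat g=\nabla\hat f(w)+\theta\nu$ with $0\le\theta\le4\beta s$.

Every $u_0\in\Theta_0$ has $\langle\nu,u_0-x_0\rangle\le0$, so every $u\in\Theta$ has $\langle\nu,u-w\rangle\le\rho$. Therefore
$$\langle\nabla\hat f(w),w-u\rangle\le\langle\mathbb E\hat g,w-u\rangle+4\beta h^2.$$

It remains to replace $w$ by $x$. If $w\ne x$, then $s=r$ and $w=x-\epsilon\nu$ with $0<\epsilon\le h$. In this case $|m|\le2/r=2\beta s$, so $\langle\mathbb E\hat g,w-x\rangle=-\epsilon(m+2\beta s)\le0$. Also $-2\|w-u\|^2\le-\|x-u\|^2+2h^2$. The errors add up to at most $6\beta h^2=\lambda$, which proves (1).

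**Case (M).** Translate so that $r\mathbb B^d\subseteq\Theta$. Let $\epsilon=h/r$ and $F=\mathbb R^d$. Play $z=(1-\epsilon)x+h\zeta\in\Theta$ and return $\hat g=(1-\epsilon)(d/h)y\zeta$, which satisfies (6).

Apply (7) to the points $(1-\epsilon)x$ and $(1-\epsilon)u$. Since $2(1-\epsilon)^2\ge1-2\epsilon^2$,
$$\mathbb Ef(z)-f((1-\epsilon)u)\le\langle\mathbb E\hat g,x-u\rangle-\|x-u\|^2+2\epsilon^2D^2+\beta h^2 .$$
Smoothness, Young's inequality and $\|\nabla f(u)\|^2\le2\beta e(u)$ give $f((1-\epsilon)u)\le f(u)+e(u)+\beta\epsilon^2D^2$. The errors other than $e(u)$ add up to at most $3\bar\beta h^2\le\lambda$. ∎

## C Proofs for OGD-BD

### C.1 Proof of Theorem 1

Fix $I$ and $u$ as in the theorem, so that $e_t(u)=0$ on $I$. Let $W_t$ and $W_t^+$ be the wealth before and after step 4 of round $t$. Then $0\le W_t<38H$ and $W_t^+\ge0$. Put $\bar H=H+Z^*$. For the values of $x,g,k$ used in round $t$, define
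$$\Gamma_t=\langle g,x-u\rangle-\tfrac12\|x-u\|^2-\tfrac2k\|g\|^2 .$$
Write $k(t)$ for the age of round $t$. By Lemma 1 below, the regret on $I$ is at most
$$\mathbb E\sum_{t\in I}\big(\Gamma_t+W_t-W_t^++19\lambda_{k(t)}\big).$$

Split $I$ along the epochs. On each part, the last term sums to at most $38H$ by (3), and the wealth terms telescope. By Lemma 2 below, the first part contributes at most $2^{18}\bar H+76H$ in expectation.

Every later part starts at age $1$ with zero wealth. On it, $\sum\Gamma_t\le0$ by (4) and (5). If it ends with $W_t^+\ge38H$, its contribution is nonpositive. Otherwise it contributes at most $38H$, and it either has length $N$ or is the last part. The regret is therefore at most
$$2^{18}\bar H+76H+38H\lceil|I|/N\rceil\le C\sqrt\kappa\,d\Big(\Big(1+\frac{\log J}d\Big)\sqrt N+\frac{|I|}{\sqrt N}\Big).$$
Let $\omega=1+\mathrm{LL}(\mathsf B)/d$, so that $\omega\le3\mathsf B$. Then $\mathsf B/\omega\le N\le4\mathsf B/\omega$. Since $N\le\mathsf B$, we also have $\log J\le2\,\mathrm{LL}(\mathsf B)$. Substituting these bounds proves the theorem. ∎

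### C.2 Regret in one round and in the first epoch

Step 3 gives $|\langle g,v\rangle|\le|\langle\hat g,v\rangle|+\|v\|\,|\langle\hat g,n\rangle|$, and $n$ is known before the query. By (2) and (3),
$$\mathbb E_t\langle g,v\rangle^2\le V\|v\|^2/\lambda,\qquad\mathbb E_t\|g\|^2\le dV/\lambda\le k\lambda_k\le H.\tag{8}$$
Write $\ell=\sum_j\ell_j$.

**Lemma 1.** *For $t\in I$, we have $\mathbb E_tf_t(z_t)-f_t(u)\le\mathbb E_t[\Gamma_t+W_t-W_t^+]+19\lambda_k$.*

*Proof.* By construction $\langle g,n\rangle\ge0$, and the projection gives $\langle n,\hat x-u\rangle\ge0$. Hence
$$\langle\hat g,\hat x-u\rangle\le\langle g,\hat x-u\rangle\le\langle g,x+b-u\rangle.$$
Since $\|\hat x-x\|\le\|b\|$, we have $\|\hat x-u\|^2\ge\frac12\|x-u\|^2-\|b\|^2$. Since $\ell_i\le\delta_i^2$,
$$\|b\|^2\le\Big(\sum_j\frac{\ell_j}{\delta_j}\Big)^2\le2\sum_j\frac{\ell_j}{\delta_j}\sum_{i\ge j}\delta_i\le4\ell .$$
So (1) bounds the regret of the round by
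$$\mathbb E_t\langle g,x-u\rangle-\tfrac12\|x-u\|^2+\mathbb E_t\langle g,b\rangle+5\ell+\lambda_k.$$
To finish, use Lemma 3 below, $\lambda_N\le\lambda_k$, and the bound $\mathbb E_t\frac2k\|g\|^2\le2\lambda_k$ from (8). ∎

**Lemma 2.** *Let $I_0$ be the intersection of $I$ with the epoch containing its first round. Then $\mathbb E\sum_{t\in I_0}\Gamma_t\le2^{18}\bar H$.*

*Proof.* Index the rounds of $I_0$ by age. We cut $I_0$ into consecutive pieces. Suppose that a piece starts at age $p$, and let $\rho=\|x_p-u\|$.

If $(p-1)\rho^2\le2^{21}\bar H$, the piece extends to the end of $I_0$. By (4) and (5) with $w=u$, it contributes at most $2^{18}\bar H$.

Otherwise call the piece *far*. It ends at the first age $q\ge p$ with $\|x_{q+1}-x_p\|>\rho/2$, or at the end of $I_0$ if there is no such age. Here $\rho^2>H/N\ge N^{-1/2}$, so $1/N\le\rho\le2$. Thus $\delta_J\le\rho/512\le\delta_1$, and some $j$ satisfies $\rho/1024<\delta_j\le\rho/512$.

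Throughout a far piece, $\|x_k-x_p\|\le\rho/2$ and $\|x_k-u\|\ge\rho/2$. Write $x_k-u=(x_k-x_p)+(x_p-u)$. Apply (4) and (5) with $w=x_p$ to the first summand. Apply Lemma 4 below with $v=\delta_j(u-x_p)/\rho$ to the second. Since $41\cdot1024\le2^{16}$,
$$\sum_{k=p}^q\Gamma_k\le\Big[2^{16}\bar H-\frac q8\|x_{q+1}-x_p\|^2\Big]+\sum_{k=p}^q\Big(\frac\rho{\delta_j}\chi_{j,k}-\frac3{32}\rho^2\Big).$$
Unless the piece is the last one, the bracket is at most $2^{16}\bar H-q\rho^2/32\le0$. For the last piece it is at most $2^{16}\bar H$.

Whether a round belongs to a far piece is determined before that round, as are the corresponding $\rho$ and $j$. The round's term in the final sum has conditional mean at most $35\rho\delta_j-3\rho^2/32\le0$. These terms therefore have nonpositive total expectation. ∎

### C.3 Wealth and detector bounds

**Lemma 3.** $\mathbb E_t\langle g,b\rangle\le\mathbb E_t[W_t-W_t^+]-16\ell+16\lambda_N$.

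*Proof.* Let $\psi(Z)=\lambda_N(E-1)/(J-E)$, where $E=e^{dZ/H}$. By (3),
$$V\psi'=\lambda_N^2\frac{(J-1)E}{(J-E)^2}=\frac J{J-1}(\psi+\lambda_N)\Big(\psi+\frac{\lambda_N}J\Big).$$
As $J\ge2$, the nondecreasing Lipschitz function $\phi_j$ satisfies
$$V\phi_j'\le2(\phi_j+\lambda_N)(\phi_j+\lambda_N/J)\quad\text{almost everywhere}.$$

Let $p_j=\ell_j+\lambda_N/J$. On the half-line where $\phi_j+\lambda_N/J\le2p_j$, we have $\phi_j+\lambda_N\le2(\ell_j+\lambda_N)\le2\lambda$. There $\phi_j'\le8\lambda p_j/V$. Starting from $Z_j$, the function $\phi_j+\lambda_N/J$ thus needs a distance of at least $V/(8\lambda)$ to double. So the derivative bound holds on $(-\infty,Z_j+V/(8\lambda)]$.

Since $X_j\le V/(8\lambda)$ and $\Phi_j$ vanishes on the negative axis, Taylor's formula gives
$$\Phi_j((Z_j+X_j)_+)-\Phi_j(Z_j)\le\frac{\ell_j}{\delta_j^2}X_j+\frac{4\lambda p_j}{V\delta_j^2}X_j^2 .$$
We have $\lambda\le\sqrt{dV}+1\le V$ and $32^2\delta_j^2\le1$. Together with (8), these imply
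$$\mathbb E_tX_j^2\le2\delta_j^2V/\lambda+2\cdot32^2\delta_j^4\le4\delta_j^2V/\lambda.$$
The quadratic term therefore has mean at most $16p_j$. Now sum over $j$, using $X_j\le s_j-32\delta_j^2$ and $\sum_jp_j=\ell+\lambda_N$:
$$\mathbb E_t[W_t^+-W_t]\le-\mathbb E_t\langle g,b\rangle-32\ell+16(\ell+\lambda_N).\qquad∎$$

**Lemma 4.** *In round $t$ define $\chi_{j,t}=32\delta_j^2+2\lambda s_j^2/V+\delta_j^2\|g\|^2/(2H)$. Then $\mathbb E_t\chi_{j,t}\le35\delta_j^2$. On every sample path, for every interval $I'$ within one epoch and every $v\in\delta_j\mathbb B^d$,*
$$-\sum_{t\in I'}\langle g_t,v\rangle\le41\bar H+\sum_{t\in I'}\chi_{j,t}.$$

*Proof.* The first claim follows from (8).

At the start of a round, $Z_j-Z^*\le\Phi_j(Z_j)<38H$. Also $X_j\le V/(8\lambda_N)\le H$. Hence $Z_j\le Z^*+39H$ after step 4. Since $Z_j\ge0$ and each update adds at least $X_j$, it follows that $\sum_{I'}X_{j,t}\le Z^*+39H$. Next,
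$$s_j-X_j=32\delta_j^2+\Big(s_j-\frac V{8\lambda}\Big)_+\le32\delta_j^2+\frac{2\lambda s_j^2}V.$$
Finally, $v_j$ follows projected gradient descent with step $\delta_j^2/H$ on a set of diameter $2\delta_j$. Telescoping the squared distance to $v$ gives
$$-\sum_{I'}\langle g_t,v\rangle\le\sum_{I'}s_{j,t}+2H+\frac{\delta_j^2}{2H}\sum_{I'}\|g_t\|^2.$$
Combining the three bounds proves the lemma. ∎

## D Proofs of lower bounds

### D.1 Proof of Theorem 2

We use independent priors on consecutive blocks of rounds. The history before a block is then independent of that block's losses, and can be treated as internal randomness of the learner.

**Terms without the iterated logarithm.** This is the hypercube construction of [1, 4], with a sine as the perturbation. Fix $m\in[T]$. Let $n=\lfloor T/m\rfloor$ and $\epsilon^2=\min\{1/d,\sqrt{m/T}\}$. For $\omega\in\{\pm1\}^d$ define
$$f_\omega(x)=\tfrac12\|x\|^2-\tfrac{\epsilon^2}2\sum_i\omega_i\sin(x_i/\epsilon).$$
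The convex function $s^2-\sin s$ is nonnegative for $s\le0$. Its minimum is below $-1/5$ and is attained in $(0,1/2)$. Hence $f_\omega\in\mathcal F$, and each coordinate with $\omega_iz_{t,i}\le0$ adds at least $\epsilon^2/10$ to the regret.

Draw a uniform $\omega$ for each of $m$ blocks of length $n$, and keep the last loss for any remaining rounds. Flipping one sign changes the loss by at most $\epsilon^2$. The corresponding laws of a block have Kullback–Leibler divergence at most $n\epsilon^4/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbb P(\omega_iz_{t,i}\le0)\ge1/4$. The expected regret against the minimizers is at least
$$mn\,d\epsilon^2/40\ge\tfrac1{80}\min\{T,\ d\sqrt{mT}\}.\tag{9}$$

The variation is at most $(m-1)d\sqrt{m/T}$. The path-length of the minimizers is at most $(m-1)\sqrt d\,(m/T)^{1/4}$. Take $m=(\lfloor m^*\rfloor\vee1)\wedge T$, with $m^*=(\Delta^2T/d^2)^{1/3}$ or $m^*=(P^4T/d^2)^{1/5}$. The respective budget is met, and (9) gives the last two claims.

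Taking $m=S$ gives the second claim without the term $\mathrm{LL}$. Taking $m=1$ with horizon $\mathsf B$ does the same for the first claim.

**The iterated logarithm.** For the adaptive regret let $n=\mathsf B$. For the switching regret use $m=\lfloor S/2\rfloor\ge S/3$ blocks of length $n=\lfloor T/m\rfloor\ge T/S$. Let $n_0$ be the constant of Lemma 5 below.

If $n<n_0$ or $d>\mathrm{LL}(n)$, then $\mathrm{LL}(n)\le Cd$, and the bounds already proved suffice. Otherwise apply Lemma 5 in each block. A block has at most two constant pieces, so on some instance one piece carries regret at least $c\sqrt{dn\,\mathrm{LL}(n)}$. The $m$ blocks have at most $S$ pieces, and their total expected regret is at least
$$cm\sqrt{dn\,\mathrm{LL}(n)}\ge\tfrac c3\sqrt{dST\,\mathrm{LL}(T/S)}.$$
In each case, the larger of this bound and (9) gives the claim. ∎

### D.2 One change of unknown size

**Lemma 5.** *There is a universal $n_0$ with the following property. If $n\ge n_0$ and $d\le\mathrm{LL}(n)$, then some prior on sequences in $\mathcal F^n$ with at most one change forces every algorithm to have expected regret at least $c\sqrt{dn\,\mathrm{LL}(n)}$ against the minimizers.*

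*Proof.* Set
$$K=\lfloor\tfrac18\log_2n\rfloor,\qquad\iota=\log(K/48),\qquad Q=\sqrt{\iota dn},\qquad\gamma=\frac Q{dn}.$$
Let $\tau_0$ be the power of $4$ in $(n/8,n/2]$. For $j\in[K]$ put $\tau_j=4^{-j}\tau_0$ and $a_j=\sqrt{Q/\tau_j}$. If $n_0$ is large, then $\frac12\mathrm{LL}(n)\le\iota\le\mathrm{LL}(n)$, each $\tau_j$ is an integer in $[n^{3/4}/8,n/8]$, and
$$4\gamma\le a_j^2\le\tfrac14,\qquad a_j^2\gamma\tau_j=\iota.$$

Under the null law $\mathbb P_0$, every loss is $\frac12\|x\|^2$. Under $\mathbb P_{i,j,s}$, the loss becomes $\frac12\|x\|^2-a_jx_i$ from round $s$ onward. All these losses belong to $\mathcal F$. The prior gives mass $1/2$ to the null and spreads the rest uniformly over $(i,j,s)\in[d]\times[K]\times[n]$.

If the regret under the null is at least $Q/8$, we are done. So assume $\mathbb E_0\sum_t\|z_t\|^2\le Q/4$.

**Step 1: little exploration in all windows.** Define the events
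$$E_{t,i}=\Big\{\sum_{k=s}^tz_{k,i}^2\le\gamma(t-s+1)\ \text{ for all }s\in[t]\Big\}.$$
For fixed $i$, the number of times $t$ at which $E_{t,i}$ fails is at most $\gamma^{-1}\sum_tz_{t,i}^2$. This is the one-sided Hardy–Littlewood inequality. To prove it, take the last failing time, remove a violating window that ends there, and repeat to the left of that window. The removed windows are disjoint and cover all failing times.

It follows that $\sum_{i,t}\mathbb P_0(E_{t,i}^c)\le dn/4$. Hence
$$\sum_{i}\sum_{t>n/2}\big(\mathbb P_0(E_{t,i})-\tfrac14\big)\ge\tfrac34\cdot\tfrac{dn}2-\tfrac{dn}4=\tfrac{dn}8.\tag{10}$$

**Step 2: the mixture over scales.** Fix $i$ and $t>n/2$. Let $\eta_k=\frac12\|z_k\|^2-y_k$. Under $\mathbb P_0$ it is standard Gaussian given the past and $z_k$. For $j\in[K]$ and $t-\tau_j<s\le t$, define
$$b_k^{j,s}=a_jz_{k,i}\,\mathbf 1\Big(k\ge s,\ \sum_{l=s}^kz_{l,i}^2\le\gamma\tau_j\Big),\qquad M^{j,s}=\exp\sum_{k\le t}\Big(b_k^{j,s}\eta_k-\tfrac12(b_k^{j,s})^2\Big).$$
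Each $b_k^{j,s}$ is bounded and is determined before $\eta_k$. Therefore $\mathbb E_0M^{j,s}=1$. The truncation ensures $\sum_k(b_k^{j,s})^2\le\iota$.

On $E_{t,i}$ the truncation is inactive. There $M^{j,s}$ equals the likelihood ratio of the first $t$ rounds, so
$$\mathbb P_{i,j,s}(E_{t,i})=\mathbb E_0[M^{j,s}\mathbf 1_{E_{t,i}}].$$

For $j\le j'$ and any admissible $s,s'$,
$$\sum_kb_k^{j,s}b_k^{j',s'}\le\frac{a_j}{a_{j'}}\sum_k(b_k^{j',s'})^2\le2^{j-j'}\iota .$$
The product $M^{j,s}M^{j',s'}$ is the exponential of the left side times the mean-one exponential martingale of $b^{j,s}+b^{j',s'}$. By convexity of the exponential,
$$\mathbb E_0[M^{j,s}M^{j',s'}]\le\exp(2^{-|j-j'|}\iota)\le1+2^{-|j-j'|}e^\iota .$$
Thus $\bar M=\frac1K\sum_j\frac1{\tau_j}\sum_sM^{j,s}$ has mean $1$ and variance at most $3e^\iota/K=1/16$. This gives $\mathbb E_0|\bar M-1|\le1/4$, and so
$$\frac1K\sum_j\frac1{\tau_j}\sum_{t-\tau_j<s\le t}\mathbb P_{i,j,s}(E_{t,i})\ge\mathbb P_0(E_{t,i})-\tfrac14.\tag{11}$$

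**Step 3: regret.** On $E_{t,i}$ we have $|z_{t,i}|\le\sqrt\gamma\le a_j/2$. Under $\mathbb P_{i,j,s}$ with $s\le t$, round $t$ then has regret at least $a_j^2/8=Q/(8\tau_j)$. The regret of every round is nonnegative. By (11) and (10), the average regret over the alternatives is at least
$$\frac1{dKn}\sum_{i}\sum_{t>n/2}\sum_j\sum_{t-\tau_j<s\le t}\frac Q{8\tau_j}\,\mathbb P_{i,j,s}(E_{t,i})\ge\frac Q{64}.$$
Since $Q\ge\sqrt{dn\,\mathrm{LL}(n)/2}$, the lemma follows. ∎

## E Proofs for drift-triggered restarts

**Proof of Theorem 3.** By (2) and (3), $\mathbb E_t\|\hat g\|^2\le k\lambda_k\le H$. The bias caused by clipping therefore satisfies
$$\|\mathbb E_t(\hat g-g)\|\le\mathbb E_t(\|\hat g\|-L/4)_+\le H/L .$$
Moreover, $(H/L)\|x-u\|\le\frac12\|x-u\|^2+H^2/(2L^2)$ and $H^2/(2L^2)\le\lambda_k$. Let $u\in\Theta$ be determined before round $t$. Then (1) and (4) give
$$\mathbb E_tf_t(z_t)-f_t(u)\le\mathbb E_t\big[D_k(u)-\tfrac12\|x_k-u\|^2\big]+4\lambda_k+e_t(u).\tag{12}$$

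Clipping ensures $k\|x_k-x_{k+1}\|\le L$. Hence $\|G\|\le2L$ throughout each epoch, including after its last update, and Lemma 6 below applies.

Consider an epoch of length $n$ in which the comparators have path-length $p$. On every sample path, the bracketed terms and the terms $4\lambda_k$ in (12) sum to at most
$$9Lp+8H-\frac{\|G_n\|^2}{16n}.$$
If the epoch ends with $\|G_n\|\ge L$, this is at most $9Lp$, because $L^2/(16N)=8H$. Every other epoch has length $N$ or is the last one, so there are at most $\lceil T/N\rceil$ of them. Whenever each $u_t$ is determined before round $t$, we obtain
$$\mathbb E\sum_t[f_t(z_t)-f_t(u_t)]\le8H\lceil T/N\rceil+\mathbb E\sum_{\text{epochs}}9Lp+\mathbb E\sum_te_t(u_t).\tag{13}$$
We have $H\lceil T/N\rceil\le CaT/\sqrt N$ and $L\le C\sqrt a\,N^{3/4}$. Returning to the original units proves the second claim.

For the first claim, let $u_t$ be the minimizer of the first loss of the current epoch. Then $p=0$ in every epoch. The gap $f_t(u_t)-f_t(x_t^*)$ is at most twice the variation of the losses within the epoch, and it bounds $e_t(u_t)$. These gaps sum to at most $2N\Delta$. Adding them to (13) completes the proof. ∎

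**Lemma 6.** *Let $x_1,\dots,x_{n+1}\in\mathbb R^d$ and $G_k=\sum_{i\le k}i(x_i-x_{i+1})$. Suppose that $\|G_k\|\le2L$ for all $k\le n$. If $u_1,\dots,u_n$ have path-length $p$, then*
$$\sum_{k=1}^n\big[D_k(u_k)-\tfrac12\|x_k-u_k\|^2\big]\le9Lp-\frac{\|G_n\|^2}{16n}.$$

*Proof.* Let $w$ be a point among $u_1,\dots,u_n$ closest to $x_{n+1}$. Since $D_k$ is affine, summation by parts gives
$$\sum_k[D_k(u_k)-D_k(w)]=\tfrac14\sum_k\langle G_k-G_{k-1},w-u_k\rangle=\tfrac14\langle G_n,w-u_n\rangle+\tfrac14\sum_{k<n}\langle G_k,u_{k+1}-u_k\rangle\le Lp .$$

Next, $x_k-x_{n+1}=\sum_{i=k}^n(G_i-G_{i-1})/i$. The weights $1/i$ decrease, so summation by parts also gives
$$\|x_k-x_{n+1}\|\le\tfrac1k\max_{i\ge k}\|G_i-G_{k-1}\|\le4L/k.$$
By the choice of $w$,
$$\|x_k-w\|\le\|x_k-x_{n+1}\|+\|x_{n+1}-u_k\|\le\|x_k-u_k\|+8L/k.$$
We also have $\|x_k-w\|\le\|x_k-u_k\|+p$. Since
$$\sum_{k\ge1}\min\{p,8L/k\}^2\le\int_0^\infty\min\{p,8L/s\}^2\,ds=16Lp,$$
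it follows that $\sum_k\|x_k-w\|^2\le2\sum_k\|x_k-u_k\|^2+32Lp$.

Combining these bounds with (5), the sum in the lemma is at most
$$9Lp-\tfrac18\sum_{k=1}^n\big(\|x_k-w\|^2+\|x_{n+1}-w\|^2\big)\le9Lp-\tfrac1{16}\sum_{k=1}^n\|x_k-x_{n+1}\|^2 .$$
Finally, $G_n=\sum_{k\le n}(x_k-x_{n+1})$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Corollary 2.** In both cases $N^*$ balances the two terms of Theorem 3 up to constants, with $N^*=\infty$ for a zero budget. The second term of the claimed bound equals $aT/\sqrt{N^*}$.

- If $1\le N^*\le T$, then $N^*\le N\le2N^*$, and the claim follows by substitution.
- If $N^*>T$, then $N=T$, and both terms of Theorem 3 are $O(a\sqrt T)$.
- If $N^*<1$, then $aT/\sqrt{N^*}\ge T$, and the trivial bound $2T$ on the regret suffices. ∎
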